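# Greedy Equivalence Search Can Return Every Inclusion-Optimal Bayesian Network

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine which models greedy equivalence search (GES) can return from large samples generated by a DAG with hidden and selection variables. Chickering and Meek (2002) show that the output is inclusion optimal. We prove the converse: for every generative structure and each of its inclusion-optimal models, there is a nonempty open set of generative parameters on which GES returns that model. The hidden variables and the ancestors of the selection variables must have sufficiently many states, while all other state spaces are arbitrary. For such state spaces, GES is parameter optimal for almost all parameter values exactly when all inclusion-optimal models have the same dimension. The only structures that guarantee parameter optimality for all state spaces are those with a perfect DAG map over the observables. We also exhibit a structure for which weak dependence prevents GES from finding the parameter-optimal model.

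## 1 Introduction

Greedy equivalence search learns a Bayesian network by adding edges, and then deleting them, always choosing the change that most improves a score. When some DAG over the observable variables is a perfect map of the data, GES recovers it in the limit (Meek, 1997; Chickering, 2002). Hidden variables and selection bias can leave us without a perfect map. In that case Chickering and Meek (2002) show that GES finds an *inclusion-optimal* model, one that represents the distribution although none of its proper sub-models does. Such models can differ greatly in size, and the smallest are called *parameter optimal*.

Chickering and Meek experiment with two generative structures, each having two inclusion-optimal models. With randomly drawn parameters, GES sometimes returns one model and sometimes the other. We ask whether this is a general law. Their theorem uses only the fact that each move improves the score, whereas GES takes the best move. The gains of competing moves are tied together by information inequalities, so one might expect greed to exclude some models. Are there inclusion-optimal models that GES never returns?

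We show that there are none, provided that the hidden variables and the ancestors of the selection variables have enough states. Every inclusion-optimal model is the large-sample output on a nonempty open set of parameter values, and GES reaches it there without deleting an edge. Without selection, this holds for any observable state spaces, including binary ones. Inclusion optimality is therefore an exact description of the possible outputs. Chickering and Meek close by asking for conditions under which GES is parameter optimal, and our result answers that question for conditions on the generative structure.

The closest earlier work is that of Nielsen, Kočka and Peña (2003). They prove that a different algorithm, which picks an improving move at random, reaches every inclusion-optimal model with positive probability. Their proof needs only a sequence of improving moves. For GES itself, they give a distribution on a four-cycle, and disjoint copies of it, for which the output is not parameter optimal. Chickering, Heckerman and Meek (2004) show that finding a parameter-optimal model is NP-hard. These results do not say which models GES can reach for a given structure. To settle that, we must build one distribution, within the given generative model, under which every move of a chosen sequence beats all of its competitors.

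In Section 2, we fix notation and recall the facts that we need. In Section 3, we give the construction and its consequences. In Section 4, we examine cycles, and in Section 5 we discuss what remains open.

## 2 Background

We write variables in upper case, sets in bold face and graphs in calligraphic letters. The parents of $Y$ are $\mathbf{Pa}_Y$, its *family* is $\mathbf{Fa}_Y=\mathbf{Pa}_Y\cup\{Y\}$, and its number of states is $r_Y$, where $2\le r_Y<\infty$. Conditional mutual information is written $I(X;Y|\mathbf P)$.

### 2.1 Generative Models

A *generative structure* is a DAG $\mathcal M$ over observable variables $\mathbf O$, hidden variables $\mathbf H$ and selection variables $\mathbf S$. We put $n=|\mathbf O|$. A parameter value $\theta$ consists of complete conditional probability tables and defines a joint distribution $q_\theta$. The data are $m$ independent records from
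$$p_\theta(\mathbf O)=q_\theta(\mathbf O\mid \mathbf S=\mathbf s),$$
where $\mathbf s$ is fixed. This distribution is continuous in $\theta$ wherever $q_\theta(\mathbf s)>0$, even if some table entries are zero.

We use $\mathbf U$ for the observable ancestors of $\mathbf S$, and we put $\mathbf W=\mathbf O\setminus\mathbf U$. For disjoint sets of observables, $\mathbf X\perp_{\mathcal M}\mathbf Y\mid\mathbf Q$ means that $\mathbf Q\cup\mathbf S$ d-separates $\mathbf X$ from $\mathbf Y$ in $\mathcal M$. Deleting the edges out of $\mathbf S$ changes neither this relation nor $\mathbf U$, and the tables that we construct ignore such edges. In graphical arguments we therefore assume that there are none.

Every statement of $\perp_{\mathcal M}$ holds in $p_\theta$. We call $\theta$ *regular* if its entries are positive and $p_\theta$ has no other independencies. The regular values form an open set of full measure. Indeed, every d-connection gives a dependence for some $\theta$ and some state of $\mathbf S$ (Meek, 1995). By relabeling we may take that state to be $\mathbf s$, so the corresponding independence is a nontrivial polynomial constraint.

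### 2.2 Equivalent and Optimal Models

We write $\mathcal F\le\mathcal G$ if every distribution that factors according to $\mathcal F$ also factors according to $\mathcal G$. Equivalently, every d-separation of $\mathcal G$ holds in $\mathcal F$. A DAG over $\mathbf O$ *includes* $\mathcal M$ if all of its d-separations belong to $\perp_{\mathcal M}$. It is *inclusion optimal* if it is minimal under $\le$ among such DAGs, and *parameter optimal* if it has the fewest parameters among them. For regular $\theta$, these are the usual notions for $p_\theta$. Strict inclusion lowers the number of parameters (Chickering, 2002), so parameter-optimal models are inclusion optimal.

Two DAGs are *equivalent*, written $\mathcal F\approx\mathcal F'$, if each includes the other. This holds exactly when they have the same skeleton and v-structures (Verma and Pearl, 1991). In particular, corresponding induced subgraphs of equivalent DAGs are equivalent. For nonadjacent $X$ and $Y$, let $\mathbf{De}(X,Y)$ consist of their common children and all descendants of those children. The following fact is standard.

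**Lemma 1** *The set $\mathbf{De}(X,Y)$ is the same in all equivalent DAGs.*

**Proof:** Common children are determined by the v-structures. Take a shortest directed path $V_0\to V_1\to\cdots\to V_k$ from the set of common children to another member. It has no chords, and $V_1$ is nonadjacent to $X$ or to $Y$. If an equivalent DAG reversed any of its edges, the first reversed edge would create a new v-structure. $\square$

### 2.3 Moves and Scores

A *forward move* from the class of $\mathcal F$ adds an edge $A\to B$ to some $\mathcal F'\approx\mathcal F$ without creating a cycle. We call $A$ the *tail* and $B$ the *head*. The *label* of the move is $(A,B|\mathbf P)$, where $\mathbf P$ is the parent set of $B$ in $\mathcal F'$. Because $A$ is not a descendant of $B$ in $\mathcal F'$,
$$\mathbf P \text{ d-separates } A \text{ from } B \text{ in } \mathcal F. \tag{1}$$
A new unshielded triple on $\{A,B,C\}$ is a v-structure exactly when $C\in\mathbf P$. Thus $\{A,B\}$ and $\mathbf P$ determine the resulting class, and we regard the pair in a label as unordered. The *rivals* of a forward move are the forward moves from the same class that have other labels.

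A *backward move* is the reverse of a forward move. GES starts from the empty graph and takes the best forward move for as long as it improves the score. It then does the same with backward moves. The unrestricted variant, UGES, considers both kinds of move at every step.

We use any score-equivalent criterion that equals the maximized log likelihood minus $\frac d2\log m$, up to an $O_p(1)$ error for positive distributions. Here $d$ is the number of parameters. Both BIC and BDe have this form. A forward move then changes the score by
$$m\,\hat I(A;B|\mathbf P)-\tfrac12(r_A-1)(r_B-1)\Big(\prod_{C\in\mathbf P}r_C\Big)\log m+O_p(1),\tag{2}$$
where $\hat I$ is computed from the empirical distribution. We call $I(A;B|\mathbf P)$ the *gain* of the move. The phrase "in the limit" means with probability tending to one as $m\to\infty$.

**Theorem 2 (Chickering and Meek, 2002)** *If $\theta$ is regular, then in the limit GES and UGES return inclusion-optimal models.*

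## 3 Results

Our goal is Theorem 12, the converse of Theorem 2. We first reduce it to finding a single parameter value, which may lie on the boundary of the parameter space.

**Definition (Dominance)** *A move $(X,Y|\mathbf P)$ dominates a rival $(A,B|\mathbf P')$ in a distribution if either*

*(a) it has strictly larger gain, or*

*(b) $\{A,B\}=\{X,Y\}$, $\mathbf P'\supsetneq\mathbf P$, and $A\perp_{\mathcal M}\mathbf P'\setminus\mathbf P\mid\mathbf P\cup\{B\}$.*

**Lemma 3** *Let $\mathcal G$ be inclusion optimal, and add its edges to the empty graph in some order. Suppose that in $p_{\theta^*}$, where $q_{\theta^*}(\mathbf s)>0$, each addition has positive gain and dominates all its rivals. Then on a nonempty open set of regular values, GES and UGES in the limit make exactly these moves and stop.*

**Proof:** The finitely many strict inequalities persist at all regular values near $\theta^*$. Fix such a value. By Equation 2, each planned move raises the score by an amount of order $m$, and beats every rival of type (a). For a rival of type (b), put $\mathbf T=\mathbf P'\setminus\mathbf P$. The chain rule gives
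$$\hat I(A;B|\mathbf P')\le \hat I(A;B|\mathbf P)+\hat I(A;\mathbf T|\mathbf P,B).$$
The last term is $O_p(1/m)$ by Wilks' theorem. The rival has a strictly larger coefficient of $\log m$ in its penalty, so it loses. Backward moves cannot raise the likelihood, so they raise the score by at most $O_p(\log m)$ and also lose.

At $\mathcal G$, every forward move has zero gain by (1), and so lowers the score. Every backward move leads to a model that excludes $p_\theta$, and lowers the score by an amount of order $m$. $\square$

### 3.1 Working with the Observable Variables

We summarize $\mathcal M$ by three relations on $\mathbf O$. This subsection is preparatory, and it adapts familiar constructions for mixed graphs (Richardson and Spirtes, 2002; Tian and Pearl, 2002; Richardson, 2003).

Let $\mathbf{An}$ be the set of proper ancestors of $\mathbf S$. Form a graph $\mathcal M^*$ on $\mathbf O\cup\mathbf H$ as follows. Join two nodes of $\mathbf{An}$ by an undirected edge if both belong to the family of some node of $\mathbf{An}\cup\mathbf S$. Keep the directed edges into nodes outside $\mathbf{An}\cup\mathbf S$. A *route* is a walk in $\mathcal M^*$ with hidden interior nodes that follows zero or more undirected edges and then zero or more directed edges, in their direction.

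- The undirected graph $\mathcal U$ joins two members of $\mathbf U$ if there is a route between them.
- An observable $X$ is an *input* of $Y\in\mathbf W$ if there is a route from $X$ to $Y$. We write $\mathbf{In}(\mathbf D)$ for the inputs of the members of $\mathbf D$. This set may meet $\mathbf D$.
- Two members of $\mathbf W$ are *confounded* if some hidden node has routes to both.

A set $\mathbf V\subseteq\mathbf O$ is *closed* if it contains $\mathbf U$ and the inputs of its members. Its *districts* are the components of $\mathbf V\cap\mathbf W$ under confounding. The undirected graph $\mathcal U^{\mathbf V}$ on $\mathbf V$ consists of $\mathcal U$ and a clique on $\mathbf D\cup\mathbf{In}(\mathbf D)$ for each district $\mathbf D$.

**Lemma 4** *Let $\mathbf V$ be the smallest closed set containing $\mathbf X\cup\mathbf Y\cup\mathbf Q$. Then $\mathbf X\perp_{\mathcal M}\mathbf Y\mid\mathbf Q$ if and only if $\mathbf Q$ separates $\mathbf X$ from $\mathbf Y$ in $\mathcal U^{\mathbf V}$.*

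**Proof:** The d-separation is equivalent to separation in the moral graph of the ancestors of $\mathbf V\cup\mathbf S$, with $\mathbf S$ deleted (Lauritzen et al., 1990). The observable nodes of that graph are $\mathbf V$. It suffices to show that two of them are joined by a path with hidden interior exactly when they are adjacent in $\mathcal U^{\mathbf V}$.

For a district $\mathbf D$, let $\mathbf H_{\mathbf D}$ be the hidden nodes with a route to $\mathbf D$. These sets are disjoint for different districts. A moral edge that is not an undirected edge of $\mathcal M^*$ lies in a family contained in some $\mathbf D\cup\mathbf H_{\mathbf D}\cup\mathbf{In}(\mathbf D)$. That set also contains all undirected neighbors of $\mathbf H_{\mathbf D}$. Hence a path with hidden interior either uses only undirected edges of $\mathcal M^*$ or has both ends in one $\mathbf D\cup\mathbf{In}(\mathbf D)$.

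Conversely, the edges of $\mathcal U$ come from such paths. If $\mathbf H_{\mathbf D}$ is empty, then $\mathbf D\cup\mathbf{In}(\mathbf D)$ is a single family. Otherwise each member of $\mathbf D$ has a hidden parent. Because parents are married, $\mathbf H_{\mathbf D}$ is then connected in the moral graph and adjacent to every member of $\mathbf D\cup\mathbf{In}(\mathbf D)$. $\square$

The next lemma describes the distributions that we will use.

**Lemma 5** *Take $N$ independent bits with prescribed biases, each attached either to a connected set of $\mathcal U$ or to a confounded pair. Let each $X\in\mathbf U$ be the tuple of the bits whose sets contain $X$. Let each $Y\in\mathbf W$ take a value in $\{0,1\}$, with any prescribed distribution given its inputs and the bits of the pairs containing it. If every variable in $\mathbf U\cup\mathbf H$ has more than $2^{N+n}$ states, then the resulting distribution is $p_\theta$ for some $\theta$ with $q_\theta(\mathbf s)>0$.*

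**Proof:** The *holders* of a bit attached to a set $\mathbf K$ are the members of $\mathbf K$ and the hidden nodes of $\mathbf{An}$ joined to $\mathbf K$ by routes. For a bit attached to a pair, choose a hidden $H$ with routes to both members. If $H\notin\mathbf{An}$, then $H$ simply draws the bit. Otherwise the holders are $H$ and the hidden nodes of $\mathbf{An}$ joined to it by routes. The holders of each bit are connected by undirected edges of $\mathcal M^*$.

Each holder draws its own copy of the bit. One uses the prescribed bias, and the others toss fair coins. A node of $\mathbf{An}\cup\mathbf S$ enters a special *failed* state if a parent has failed, or if two members of its family have different copies of a bit. A selection variable takes its value in $\mathbf s$ exactly when it has not failed. Thus $\mathbf S=\mathbf s$ is the event that all copies agree. Given this event, the bits are independent and have the prescribed biases.

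Each hidden node outside $\mathbf{An}$ records the bits, and the values of members of $\mathbf W$, that its parents hold. Everything needed by a variable in $\mathbf W$ then reaches it along routes. Unused states receive probability zero. $\square$

An order $\sigma$ of $\mathbf O$ is *admissible* if $\mathbf U$ comes first and each member of $\mathbf W$ follows its inputs. It defines a DAG $\mathcal G_\sigma$:

- For $Y\in\mathbf U$, let $\mathbf C_Y$ be the component of $Y$ in $\mathcal U$ after all earlier nodes are removed. The parents of $Y$ are the nodes outside $\mathbf C_Y$ that are adjacent to it in $\mathcal U$.
- For $Y\in\mathbf W$, let $\mathbf D_Y$ be the district of $Y$ in the initial segment ending at $Y$. Then $\mathbf{Fa}_Y=\mathbf D_Y\cup\mathbf{In}(\mathbf D_Y)$.

**Lemma 6** *Every $\mathcal G_\sigma$ includes $\mathcal M$, and every inclusion-optimal class contains some $\mathcal G_\sigma$.*

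**Proof:** By Lemma 4, the parents of each node separate it from its other predecessors. This proves the first claim.

Let $\mathcal G'$ include $\mathcal M$, with topological order $X_1,\dots,X_n$. Let $\mathbf V_k$ be the smallest closed set containing $X_1,\dots,X_k$. Choose an admissible $\sigma$ that orders $\mathbf U$ by index and has every $\mathbf V_k$ as an initial segment. Fix $k$. Let $\mathbf Q$ be the parents of $X_k$ in $\mathcal G'$, and let $\mathbf C$ be the component of $X_k$ in $\mathcal U^{\mathbf V_k}$ after $X_1,\dots,X_{k-1}$ are removed. By Lemma 4, all outside neighbors of $\mathbf C$ lie in $\mathbf Q$.

Suppose that the $\mathcal G_\sigma$-family of $Y\in\mathbf V_k$ meets $\mathbf C$. We claim that it lies in $\mathbf C\cup\mathbf Q$. For $Y\in\mathbf W$, this holds because the family is a clique of $\mathcal U^{\mathbf V_k}$. For $Y\in\mathbf U$, take $X_j\in\mathbf{Fa}_Y\cap\mathbf C$. All members of $\mathbf C_Y$ have index at least $j\ge k$, and $\mathbf C_Y\cup\{X_j\}$ is connected. Hence $\mathbf C_Y\subseteq\mathbf C$, and the claim follows.

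Thus $\mathbf Q$ separates $X_k$ from $\{X_1,\dots,X_{k-1}\}\setminus\mathbf Q$ in the moral graph of $\mathcal G_\sigma$ on the ancestral set $\mathbf V_k$. The ordered Markov conditions of $\mathcal G'$ therefore hold in $\mathcal G_\sigma$, and $\mathcal G_\sigma\le\mathcal G'$. $\square$

From now on we fix an inclusion-optimal $\mathcal G=\mathcal G_\sigma$. "Earlier" and "later" refer to $\sigma$. We will complete the families of $\mathcal G$ from last to first. An equivalent DAG may reverse edges into completed families, which creates rivals with enlarged conditioning sets. The next lemma controls these rivals.

**Lemma 7** *Let $\mathcal F$ be a subgraph of $\mathcal G$ containing all edges into a final segment $\mathbf Z$ of $\sigma$, and put $\mathbf R=\mathbf O\setminus\mathbf Z$. Consider a move $(A,B|\mathbf P\cup\mathbf T)$ from $\mathcal F$ with head $B$, where $\{A,B\}\cup\mathbf P\subseteq\mathbf R$ and $\mathbf T\subseteq\mathbf Z$. Let $\partial\mathbf T$ be the nodes of $\mathbf R$ that have a directed path to $\mathbf T$ in $\mathcal F$ whose other nodes lie in $\mathbf Z$.*

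1. *If $C\in\mathbf R$ is no earlier than $B$ and is adjacent to every member of $\mathbf T$, then every member of $\partial\mathbf T\setminus\{C\}$ is adjacent to $C$. This applies to $C=B$, so $A\notin\partial\mathbf T$.*
2. *If $\partial\mathbf T\subseteq\mathbf P\cup\{B\}$, then $A\perp_{\mathcal M}\mathbf T\mid\mathbf P\cup\{B\}$. In particular, this holds if $\mathbf P$ contains all neighbors of $B$ in $\mathbf R$.*

**Proof:** Suppose that a member of $\partial\mathbf T\setminus\{C\}$ is not adjacent to $C$. On its path to $\mathbf T$, take the first node adjacent to $C$, and let $Q$ precede that node. The node lies in $\mathbf Z$, so it is a common child of the nonadjacent nodes $Q$ and $C$. Hence $\mathbf T$ meets $\mathbf{De}(Q,C)$. The members of $\mathbf T$ are parents of $B$ in an equivalent DAG, so Lemma 1 gives $B\in\mathbf{De}(Q,C)$. Then $B$ is later than $C$, a contradiction.

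For the second part, moralize $\mathcal G$ on the ancestors of $\mathbf R\cup\mathbf T$. Every edge between $\mathbf Z$ and $\mathbf R$ in this graph ends in $\partial\mathbf T$. The required d-separation thus holds in $\mathcal G$, which includes $\mathcal M$. $\square$

### 3.2 The First Stage: Edges into $\mathbf W$

A *parity set* is a symmetric difference $\mathbf D\,\triangle\,\mathbf E$, where $\mathbf D\subseteq\mathbf W$ is nonempty and connected under confounding, and $\mathbf E\subseteq\mathbf{In}(\mathbf D)$. These sets, and the idea of perturbing the uniform distribution along them, come from Evans (2018). We need chains of them that grow one parent at a time.

**Lemma 8** *The parents of each $Y\in\mathbf W$ can be listed as $X_1,\dots,X_k$ so that every $\{Y,X_1,\dots,X_i\}$ is a parity set and, if $k\ge2$, so is $\{Y,X_2\}$.*

**Proof:** Call $\mathbf L$ *anchored* if $\mathbf D\subseteq\mathbf L\subseteq\mathbf D\cup\mathbf{In}(\mathbf D)$ for some connected $\mathbf D$ with $Y\in\mathbf D\subseteq\mathbf D_Y$. Anchored sets are parity sets, and $\{Y\}$ is anchored. An anchored $\mathbf L\ne\mathbf{Fa}_Y$ can be extended by one node. To do so, choose $\mathbf D$ maximal. If $\mathbf D\ne\mathbf D_Y$, add a node of $\mathbf D_Y\setminus\mathbf D$ confounded with a member of $\mathbf D$. Otherwise add any missing parent. It remains to choose $X_1$ and $X_2$ when $k\ge2$.

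A *contact* of $Y$ is an earlier node that is an input of $Y$ or is confounded with it. If $Y$ has two contacts, use them. Otherwise it has exactly one, $X_1$, which must be confounded with it. If $X_1$ is also an input, extend $\{Y,X_1\}$ to an anchored $\{Y,X_1,X_2\}$. With $\mathbf D$ maximal we have $X_1\in\mathbf D\cap\mathbf{In}(\mathbf D)$, so removing $X_1$ leaves a parity set.

In the remaining case, $Y$ has no inputs and its only contact is $X_1$. We say that $Y$ *hangs on* $X_1$. Let $V_1,\dots,V_l$ be, in order, the nodes $V\in\mathbf W$ earlier than $Y$ with $X_1\in\mathbf D_V$. Then $V_1=X_1$, and the nesting of districts gives $\mathbf{Fa}_{V_i}\subseteq\mathbf{Pa}_{V_{i+1}}$ and $\mathbf{Fa}_{V_l}\subseteq\mathbf{Pa}_Y$.

Move $Y$ to just after $\mathbf U$, obtaining an admissible order $\sigma'$. In $\mathcal G_{\sigma'}$, the node $Y$ has no parents and is an additional parent of each $V_i$. Nothing else changes. Take a distribution that factors according to $\mathcal G_{\sigma'}$, and reverse $Y\to V_1,\dots,Y\to V_l$ in turn by Bayes' rule. By the nesting, step $i$ leaves $V_i$ conditioned on its parents in $\mathcal G_\sigma$, and $Y$ conditioned on $\mathbf{Fa}_{V_i}$. Thus $\mathcal G_{\sigma'}\le\mathcal G_\sigma$, and optimality makes the two equivalent. Comparing skeletons gives $\mathbf{Pa}_Y=\{V_1,\dots,V_l\}$. We have shown, for any admissible order whose DAG is inclusion optimal, that a node hanging on $X_1$ has $X_1$ as its earliest parent.

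Put $X_2=V_2$. Its family in $\mathcal G_\sigma$ is $\{X_1,X_2\}$, and it is confounded with $X_1$. If $X_1$ were not an input of $X_2$, then $X_2$ would hang on $X_1$ under $\sigma'$. This is impossible, because its earliest parent in $\mathcal G_{\sigma'}$ is $Y$. So $X_1$ is an input of $X_2$. The set $\mathbf D=\{Y,X_1,X_2\}$ is anchored, and $\{Y,X_2\}=\mathbf D\,\triangle\,\{X_1\}$ is a parity set. $\square$

The *first stage* visits the members $Y$ of $\mathbf W$ from last to first and adds $X_1\to Y,\dots,X_k\to Y$. In the same order, list for each $Y$ those of the following sets that are defined:
$$\{Y,X_1\},\ \{Y,X_2\},\ \{Y,X_1,X_2\},\ \{Y,X_1,X_2,X_3\},\ \dots,\ \{Y,X_1,\dots,X_k\}.$$
Call the whole list $\mathbf L_1,\mathbf L_2,\dots$. Its members are distinct. Write $\mathbf L_j=\mathbf D_j\triangle\mathbf E_j$ and put $\alpha_j=\varepsilon2^{-j}$.

We now define the *parity distribution*. Give each member of $\mathbf U$ a private fair bit as its value. For each $j$, choose a spanning tree of $\mathbf D_j$ under confounding, and attach a new fair bit to each tree edge. Assign each member of $\mathbf E_j$ to one node of $\mathbf D_j$ of which it is an input. For $Y\in\mathbf D_j$, let $t_{jY}$ be the sum of the bits on its edges in tree $j$ and the values of the inputs assigned to it. For small $\varepsilon$, let $Y\in\mathbf W$ take the value $y$ with probability
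$$\tfrac12\Big(1+\sum_{j:\,Y\in\mathbf D_j}\alpha_j^{1/|\mathbf D_j|}(-1)^{y+t_{jY}}\Big).$$

Multiply these expressions and average over the tree bits. A term survives only if, for each $j$, either all or none of the nodes of $\mathbf D_j$ contribute their $j$th summand. Writing $\chi_j$ for $(-1)$ raised to the sum of the values in $\mathbf L_j$, we obtain the joint distribution
$$2^{-n}\Big(1+\sum_j\alpha_j\chi_j+O(\varepsilon^2)\Big).$$
The $\chi_j$ are orthonormal under the uniform distribution. Hence a set $\mathbf X$ has entropy $|\mathbf X|\log2-\frac12\sum_{\mathbf L_j\subseteq\mathbf X}\alpha_j^2+O(\varepsilon^3)$. Say that $(A,B|\mathbf P)$ *completes* $\mathbf L$ if $\{A,B\}\subseteq\mathbf L\subseteq\{A,B\}\cup\mathbf P$. Then
$$I(A;B|\mathbf P)=\frac{\varepsilon^2}{2}\sum_{j:\ \mathbf L_j\text{ completed}}4^{-j}+O(\varepsilon^3).\tag{3}$$
To leading order, we have prescribed the coefficients of the likelihood in the characteristic imset of Studený, Hemmecke and Lindner (2010).

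**Lemma 9** *For small $\varepsilon>0$, each move of the first stage has positive gain and dominates its rivals in the parity distribution.*

**Proof:** Consider the addition of $X_i\to Y$, with $\mathbf P=\{X_1,\dots,X_{i-1}\}$. No available move completes a set completed by an earlier planned move. The ends of such a move would be parents of the last member of the set, and conditioning on that member would contradict (1).

The planned move completes the next set in the list, or the next two when $i=2$. By Equation 3, it has positive gain, and a larger gain than any rival that fails to complete all of these.

Let $\mathbf R$ be the initial segment ending at $Y$. The only edges present within $\mathbf R$ run from $\mathbf P$ to $Y$. If $i\le2$, a remaining rival has pair $\{X_i,Y\}$ and conditions on a superset of $\mathbf P$. For $i=2$ its head is $Y$, because the head must be adjacent to $X_1$. If $i\ge3$, the head must be adjacent to all but one of the other members of $\{Y,X_1,\dots,X_i\}$. Again the head is $Y$, the tail is $X_i$, and the conditioning set contains $\mathbf P$.

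In every case the neighbors of the head in $\mathbf R$ are exactly $\mathbf P$. Lemma 7 gives dominance of type (b). $\square$

### 3.3 The Second Stage: Edges within $\mathbf U$

Pure parity interactions are generally unavailable within $\mathbf U$. A dependence between nonadjacent nodes must travel along a path of $\mathcal U$, and the nodes on that path then compete for the edge. We use shared bits instead, including bits that deliberately bypass each competing node.

If $Y\in\mathbf U$ has parents in $\mathcal G$, let $Y^+$ be the latest one. Otherwise call $Y$ a *root*. We use standard facts about the *elimination forest* formed by the edges $Y^+\to Y$ (Rose, Tarjan and Lueker, 1976; Liu, 1990). Its trees span the components of $\mathcal U$, the subtree rooted at $Y$ is $\mathbf C_Y$, and all parents of $Y$ are its ancestors in the forest. The skeleton of $\mathcal G$ on $\mathbf U$ is chordal and contains $\mathcal U$. By definition, an earlier $X$ is a parent of $Y$ exactly when some path of $\mathcal U$ joins them through nodes later than $Y$.

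For each non-root $Y$, lying in a component $\boldsymbol\Gamma$ of $\mathcal U$, define the following sets:

- $\mathbf K_Y=\mathbf C_Y\cup\{Y^+\}$.
- For each parent $X\ne Y^+$, the set $\mathbf K_{XY}$ consists of the nodes of one path in $\mathcal U$ from $X$ to $Y$ whose interior is later than $Y$.
- $\boldsymbol\Gamma_Y$ is obtained from $\boldsymbol\Gamma$ by removing $Y$ and the subtrees $\mathbf C_V$ of those $V$ whose only parent is $Y$.

The first two kinds of set are connected in $\mathcal U$. For the third we need optimality.

**Lemma 10** *The set $\boldsymbol\Gamma_Y$ is connected in $\mathcal U$.*

**Proof:** Every non-root $V\in\boldsymbol\Gamma_Y$ has a parent in $\boldsymbol\Gamma_Y$. This is $V^+$, unless $V^+=Y$, in which case it is any other parent. Thus $\boldsymbol\Gamma_Y$ is connected in the skeleton of $\mathcal G$.

From the skeleton on $\mathbf U$, delete all edges that join different components of $\mathcal U-Y$. The result contains $\mathcal U$. It is chordal, being a union of chordal graphs that share only $Y$. Orient it acyclically without v-structures, and substitute it for the part of $\mathcal G$ on $\mathbf U$. The new DAG is included in $\mathcal G$. It also includes $\mathcal M$, because $p_\theta(\mathbf U)$ is Markov with respect to $\mathcal U$ and the other families are unchanged. By optimality no edge was deleted.

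Hence $\boldsymbol\Gamma_Y$ lies in one component of $\mathcal U-Y$. Each removed subtree is itself a component of $\mathcal U-Y$, so $\boldsymbol\Gamma_Y$ is a whole component. $\square$

List the sets in the following order, allowing repetitions:

1. $\mathbf K_Y$ for the non-roots $Y$, from last to first.
2. The components $\boldsymbol\Gamma$ of $\mathcal U$.
3. For the non-roots $Y$ from last to first, $\boldsymbol\Gamma_Y$ followed by the sets $\mathbf K_{XY}$, with $X$ running from earliest to latest.

The *second stage* follows the first. It goes through this list, adding $Y^+\to Y$ at each $\mathbf K_Y$ and $X\to Y$ at each $\mathbf K_{XY}$. It ends at $\mathcal G$.

In the *shared-bit distribution*, the members of the $j$th listed set share an independent bit of entropy $\eta2^{-j}$, where $0<\eta\le1$. The variables in $\mathbf W$ are constant. Say that $(A,B|\mathbf P)$ *collects* a set if the set contains $A$ and $B$ and is disjoint from $\mathbf P$. Then
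$$I(A;B|\mathbf P)=\eta\sum_{j:\ j\text{th set collected}}2^{-j}.\tag{4}$$
Two moves are therefore ranked by the first listed set that exactly one of them collects.

**Lemma 11** *In the shared-bit distribution, each move of the second stage has positive gain. It dominates all its rivals, except that $(Y^+,Y|\emptyset)$ may tie with rivals $(Y^+,Y|\mathbf T)$ having $\mathbf T\subseteq\mathbf W$.*

**Proof:** Let $\mathcal F$ be the current subgraph of $\mathcal G$. Call a set *spent* if all but one of its members have an $\mathcal F$-parent in the set. Any two members are then joined by a collider-free path inside the set. By (1), no available move collects it.

We first describe the interior of $\mathbf K_{XY}$, when it is nonempty. Its earliest node $V_0$ is a child of both $X$ and $Y$ in $\mathcal G$. Any other interior node $V$ has an interior parent, namely the first node earlier than $V$ on the path from $V$ toward $V_0$. So all other interior nodes descend from $V_0$ within $\mathbf K_{XY}$.

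This observation and the first paragraph of the proof of Lemma 10 show that, when a planned move is made, all sets listed before its own are spent. The move collects its own set and so has positive gain. We need only consider rivals that also collect this set.

*Adding $Y^+\to Y$.* The planned label is $(Y^+,Y|\emptyset)$, which collects every set containing both nodes. Since $\mathbf C_Y$ is spent, a rival collecting $\mathbf K_Y$ has pair $\{Y^+,V\}$ with $V\in\mathbf C_Y$.

Suppose that $V\ne Y$. The planned move collects $\boldsymbol\Gamma_V$, and the rival does not. Moreover, any set listed between $\mathbf K_Y$ and $\boldsymbol\Gamma_V$ that contains $Y^+$ and $V$ also contains $Y$:

- For $\mathbf K_Q$ with $Q$ earlier than $Y$, the node $Q$ is a forest ancestor of $V$, and hence of $Y$.
- A component containing $V$ contains $Y$.
- For $Q$ later than $V$, the set $\boldsymbol\Gamma_Q$ omits from its component no node earlier than $Q$.
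- For $Q$ later than $V$, the set $\mathbf K_{XQ}$ has only one node earlier than $Q$, so it cannot contain both $Y^+$ and $V$.

The planned move therefore has larger gain.

If $V=Y$, the planned move collects everything that the rival collects. If the rival conditions on a member of $\mathbf U$, that member is adjacent to the head, and the rival misses the component containing $Y$. Only the stated ties remain.

*Adding $X\to Y$ with $X\ne Y^+$.* Let the planned label be $(X,Y|\mathbf P)$, and let $\mathbf R$ be the initial segment ending at $Y$. All later nodes have their full families. Apply Lemma 1 to the subgraph of $\mathcal F$ induced on $\mathbf K_{XY}$. In every equivalent DAG, each interior node has a parent in $\mathbf K_{XY}$ and descends from both $X$ and $Y$. A move collecting $\mathbf K_{XY}$ must therefore have head $X$ or $Y$, and by acyclicity its tail is the other one. So the rival is $(X,Y|\mathbf P')$ for some $\mathbf P'$. There are three cases.

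*Case 1: $X$ is the earliest parent, and $Y^+\notin\mathbf P'$.* Here $\mathbf P=\{Y^+\}$. By (1), $\mathbf P'$ blocks the forest path from $X$ to $Y$, so it contains a proper forest ancestor $V$ of $Y^+$. The planned move collects $\boldsymbol\Gamma_{Y^+}$, and the rival does not.

Nor does the rival collect any set listed strictly between $\mathbf K_{XY}$ and $\boldsymbol\Gamma_{Y^+}$. The other sets $\mathbf K_{X'Y}$ omit $X$. For $Q$ strictly between $Y^+$ and $Y$ in $\sigma$, we have $Y\notin\mathbf C_Q$, so $\mathbf K_{X'Q}$ omits $Y$. For such $Q$, the set $\boldsymbol\Gamma_Q$ contains $V$ whenever it contains $X$. The planned move has larger gain.

*Case 2: $X$ is the earliest parent, and $Y^+\in\mathbf P'$.* If the head is $Y$, Lemma 7 gives dominance of type (b). Suppose that the head is $X$. It has at most one parent in $\mathcal F$, so it is the center of no v-structure, and $\mathbf P'\cup\{X\}$ is a clique. The skeleton of $\mathcal F$ on $\mathbf R$ is a forest. Hence $\mathbf T=\mathbf P'\setminus\{Y^+\}$ lies outside $\mathbf R$.

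Apply the first part of Lemma 7 with $C=X$ and with $C=Y^+$. Any other member of $\partial\mathbf T$ would form a triangle with these two nodes, which is impossible in a forest. Thus $\partial\mathbf T\subseteq\{X,Y^+\}$, and the second part gives dominance of type (b).

*Case 3: $X$ is not the earliest parent.* Let $X_0$ be the earliest parent. The forest path from $X_0$ to $Y^+$ contains $\mathbf P$ and has $X$ in its interior. It is chordless and collider-free in $\mathcal F$, and so in every equivalent DAG. Each of its nodes is therefore an ancestor of one of its ends, and those ends form a v-structure with $Y$. Hence $X$ and all members of $\mathbf P$ are ancestors of $Y$ in every equivalent DAG. The rival has head $Y$ and $\mathbf P'\supseteq\mathbf P$, and Lemma 7 gives dominance of type (b). $\square$

### 3.4 The Possible Outputs of GES

**Theorem 12** *There is an absolute constant $c$ with the following property. Let $\mathcal M$ be any generative structure in which each variable of $\mathbf H\cup\mathbf U$ has at least $2^{cn^3}$ states. The other state spaces are arbitrary. For an equivalence class $\mathcal E$, the following are equivalent:*

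1. *$\mathcal E$ is inclusion optimal.*
2. *On a nonempty open set of regular parameter values, GES and UGES in the limit return $\mathcal E$, making only forward moves.*
3. *On a set of parameter values of positive measure, the probability that GES returns $\mathcal E$ does not tend to zero.*

**Proof:** Clearly 2 implies 3, and 3 implies 1 by Theorem 2. Assume 1, and choose $\mathcal G=\mathcal G_\sigma\in\mathcal E$ by Lemma 6. We verify the hypothesis of Lemma 3 for the two stages.

Fix $\varepsilon$ as in Lemma 9, and take the independent product of the parity and shared-bit distributions. Each member of $\mathbf U$ now holds both its private bit and its shared bits, and gains add. The shared-bit gains are less than $\eta$. For small $\eta$, all strict inequalities of the first stage therefore persist.

The parity distribution factors according to $\mathcal G$ by Lemma 5, and it makes the members of $\mathbf U$ independent. It thus factors according to every graph of the second stage. By (1), it contributes no gain during that stage, and Lemma 11 applies unchanged.

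It remains to break the ties in Lemma 11. Let $\beta_{\boldsymbol\Gamma}$ be the bit attached to the component $\boldsymbol\Gamma$ in part 2 of the list. Independently for each member of $\mathbf W$, replace its rule with probability $\delta$ by the following one. Choose an input uniformly at random and copy its value, where an input in $\boldsymbol\Gamma$ supplies the value $\beta_{\boldsymbol\Gamma}$. If there are no inputs, toss a fair coin. For small $\delta$, all the strict inequalities already obtained persist.

Consider a tied rival $(A,B|\mathbf T)$ with head $B$, where $\{A,B\}=\{Y^+,Y\}\subseteq\boldsymbol\Gamma$ and $\emptyset\ne\mathbf T\subseteq\mathbf W$. If no chain of inputs leads from $\boldsymbol\Gamma$ to $\mathbf T$, then $\boldsymbol\Gamma$ is a whole component of the graph in Lemma 4. So $A\perp_{\mathcal M}\mathbf T\mid B$, and we have dominance of type (b).

Otherwise a chain of inputs leads from $\boldsymbol\Gamma$ to some $T\in\mathbf T$. The difference
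$$p(T=1\mid\beta_{\boldsymbol\Gamma}=1)-p(T=1\mid\beta_{\boldsymbol\Gamma}=0)$$
is a polynomial in $\delta$. At $\delta=1$ it is the probability that the copying traces $T$ back to $\boldsymbol\Gamma$, which is positive. The polynomial is therefore nonzero for all small $\delta>0$, and so $I(A;\mathbf T)>0$.

Inputs are parents in $\mathcal G$, so Lemma 7 with $\mathbf R=\mathbf U$ shows that no chain of inputs leads from $A$ to $\mathbf T$. Thus the only bit of $A$ used in generating $\mathbf T$ is $\beta_{\boldsymbol\Gamma}$, which $B$ also holds. It follows that $I(A;\mathbf T|B)=0$, and
$$I(A;B|\mathbf T)=I(A;B)+I(A;\mathbf T|B)-I(A;\mathbf T)<I(A;B).$$
This is dominance of type (a).

The two lists contain $O(n^2)$ sets, and each set requires at most $n$ bits. By Lemma 5, the distribution that we have built is some $p_{\theta^*}$. Lemma 3 completes the proof. $\square$

Suppose that the generative parameters are drawn from any positive density, such as a product of Dirichlet densities. Then every inclusion-optimal model is returned with a probability that stays bounded away from zero as $m$ grows. The next corollary is immediate.

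**Corollary 13** *Under the hypothesis of Theorem 12, GES is parameter optimal in the limit on a set of positive measure. It is so for almost all $\theta$ if and only if all inclusion-optimal models have the same number of parameters.*

If the guarantee is to depend on the structure alone, then the assumption of a perfect map cannot be weakened.

**Corollary 14** *Fix $\mathcal M$. Then GES is parameter optimal in the limit, for every choice of state spaces and almost all $\theta$, if and only if $\perp_{\mathcal M}$ is the d-separation relation of a DAG over $\mathbf O$.*

**Proof:** Sufficiency is the theorem of Chickering (2002). For necessity, write the number of parameters of a DAG as
$$\sum_Y\ \sum_{\mathbf Q\subseteq\mathbf{Pa}_Y}\ \prod_{X\in\mathbf Q\cup\{Y\}}(r_X-1).\tag{5}$$
As a polynomial in the numbers $r_X-1$, its quadratic and cubic terms determine the skeleton and the v-structures. Distinct classes thus have different dimensions for some arbitrarily large state spaces. By Corollary 13, there can be only one inclusion-optimal class.

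Suppose that $X\perp_{\mathcal M}Y\mid\mathbf Q$. Take a complete DAG whose order begins with $\mathbf Q,X,Y$, and delete $X\to Y$. The result includes $\mathcal M$, and hence includes the unique inclusion-optimal class. That class therefore d-separates $X$ from $Y$ given $\mathbf Q$. Since d-separation of sets is determined by pairs, the class is a perfect map. $\square$

A Markov random field is a generative structure with one selection child for each maximal clique. Here $\mathbf U=\mathbf O$, and $\mathcal U$ is the given graph. By Lemma 6, the inclusion-optimal classes are exactly the minimal triangulations of $\mathcal U$.

**Corollary 15** *For a Markov random field with sufficiently large state spaces, every minimal triangulation is returned by GES in the limit on a nonempty open set of parameter values.*

For example, the complete bipartite graph $K_{2,n-2}$ can be minimally triangulated by completing either side. With positive probability, GES returns a network in which a node has $n-2$ parents, although two parents per node suffice.

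## 4 Examples

Consider a Markov random field on the six-cycle $X_1,\dots,X_6$. Let the odd variables have $r$ states and the even variables have $r'>r$ states. Every minimal triangulation has three chords and four triangles. In Equation 5, a chord costs at least $(r-1)^2$, and a triangle other than $\{X_1,X_3,X_5\}$ costs at least $(r-1)^2(r'-1)$. The unique parameter-optimal model is therefore the triangulation containing $\{X_1,X_3,X_5\}$.

With the order $1,3,5,2,4,6$, our construction reaches this model by adding
$$5\to6,\quad5\to4,\quad3\to2,\quad3\to5,\quad1\to3,\quad1\to6,\quad3\to4,\quad1\to2,\quad1\to5.$$
Two chords enter before three of the true edges. The shared bits that force this order lie far from the uniform distribution, unlike the perturbations of the first stage. The next result shows that generic weak couplings cannot replace them.

**Proposition 1** *Let $n\ge5$, and let $p_\varepsilon\propto\prod_i\big(1+\varepsilon\phi_i(x_i,x_{i+1})\big)$ on an $n$-cycle, where the matrices $\phi_i$ have zero row and column sums. For almost every choice of the $\phi_i$ and all sufficiently small $\varepsilon>0$, GES in the limit returns a triangulation in which every triangle contains an edge of the cycle. In particular, it misses the parameter-optimal model of the six-cycle above.*

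**Proof:** Summing out the interior of an arc of length $\ell$ leaves a factor proportional to $1+\varepsilon^\ell\Phi$, where $\Phi$ is a positive multiple of the product of the matrices on the arc. For almost every choice, $\Phi\ne0$, and the terms of two equally long arcs with the same ends do not cancel. Hence $I(A;B|\mathbf P)$ has exact order $\varepsilon^{2\ell}$, where $\ell$ is the length of the shortest arc from $A$ to $B$ avoiding $\mathbf P$. It is zero if there is no such arc. In particular, the cycle is a perfect map of $p_\varepsilon$.

Suppose that the current graph consists of fewer than $n-1$ cycle edges and has no v-structure. The best move adds a cycle edge $A\to B$. It could condition on the other neighbor $C$ of $B$, but
$$I(A;B|C)-I(A;B)=I(A;C|B)-I(A;C)=\Theta(\varepsilon^{2(n-2)})-\Theta(\varepsilon^4)<0.$$
So GES first builds a spanning path without v-structures.

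We claim that it then repeatedly *peels* one end from the remaining path, giving that node its path neighbor and the opposite end as parents. Suppose that it has done so thus far, and that at least three nodes remain. The most recently peeled node is the center of a v-structure. Every other peeled node has as parents the next node peeled and one of that node's parents, and it is nonadjacent to the other. By induction, all edges into peeled nodes have the same direction in every equivalent DAG. Each peeled node therefore descends from all nodes peeled after it and from all nodes of the remaining path.

An edge from a peeled node into the path would create a directed cycle. An edge into a peeled node has zero gain, because its parents separate it on the cycle from its non-descendants. An edge within the path must condition on a node between its ends. The available arc then passes through both ends of the path, and is shortest when the new edge joins those ends. This move peels its head, which proves the claim.

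When two nodes remain, the graph is a minimal triangulation and GES stops. Each triangle contains a peeled node and its path neighbor. $\square$

## 5 Conclusion and Final Remarks

We proved that, for sufficiently large hidden and selected state spaces, the possible large-sample outputs of GES are exactly the inclusion-optimal models of the generative structure. Any property guaranteed for the output at almost all parameter values must therefore hold for every inclusion-optimal model. In the absence of a perfect map, a guarantee of parameter optimality must restrict the state spaces or the numerical parameters.

The theorem does not say that all outputs are common. Our open sets may be very small, and Proposition 1 shows that a natural family of weakly dependent distributions can avoid one of them. We have not tried to optimize the bound on the number of states, and we do not know whether the theorem holds when the hidden variables and the ancestors of selection are binary. Chickering and Meek's guarantee also covers generative chain graphs, for which we have not proved a converse.
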